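# Handling an Unknown Number of Non-Convex Costs in Bandit Linear Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit control of a known stable linear system with semi-adversarial disturbances. An oblivious adversary replaces $M$ of the $T$ strongly convex and smooth costs by arbitrary Lipschitz functions, convex or not. The learner is told neither which costs were replaced nor how many. Against disturbance-response policies of any fixed dimension $d\ge2$, we give one controller whose expected regret is

$$\widetilde{\mathcal O}\big(\sqrt T+M^{\frac{d+1}{d+2}}\big)\qquad\text{for every }M.$$

The hidden factor is $(\log T)^{\mathcal O(d)}$, and the controller uses policies from a bounded enlargement of the class. For each $d$ there is a system on which this rate is optimal up to logarithms, even when $M$ is known. For bandit optimization without memory, the same result holds for all $d\ge1$. Hence a single algorithm attains both the optimal exponent for smooth strongly convex losses and the optimal exponent for non-convex Lipschitz losses. We also prove that such simultaneous optimality is impossible if strong convexity is weakened to convexity, or if Lipschitz continuity is weakened to any Hölder exponent below one.

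## 1. Introduction

In bandit linear control, a learner steers the system

$$\mathbf x_{t+1}=\mathbf A\mathbf x_t+\mathbf B\mathbf u_t+\boldsymbol\xi_t,\qquad \mathbf y_t=\mathbf C\mathbf x_t+\mathbf e_t.$$

In round $t$ it sees $\mathbf y_t$, chooses $\mathbf u_t$, and learns only the number $c_t(\mathbf y_t,\mathbf u_t)$. Its policy regret against a class $\Pi$ is

$$\mathrm{Reg}^{\rm C}_T\triangleq\sum_{t=1}^Tc_t(\mathbf y_t,\mathbf u_t)-\min_{P\in\Pi}\sum_{t=1}^Tc_t(\mathbf y_t^P,\mathbf u_t^P).$$

For strongly convex and smooth costs, a sequence of works has established regret $\widetilde{\mathcal O}(\sqrt T)$ (Cassel and Koren, 2020; Sun et al., 2023; Suggala et al., 2024; Sun and Lu, 2024). Yan, Wang and Zhao (2024) asked whether this rate survives when some costs are corrupted. They proved regret $\widetilde{\mathcal O}(\sqrt T+M^{2/3})$ when $M$ costs lose their curvature, so a corruption costs much less than one unit of regret.

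That result rests on two premises: *(i)* a corrupted cost is still convex and smooth, and *(ii)* its curvature is announced to the learner. A fault or an attack need respect neither. One could instead treat every cost as an arbitrary Lipschitz function, but the resulting bound is $T^{(d+1)/(d+2)}$ even when nothing is corrupted. Combining the two approaches looks unpromising, since adapting between nested bandit models usually has a polynomial price (Locatelli and Carpentier, 2018; Hadiji, 2019). This leads to our question: *how much regret do $M$ unannounced non-convex costs cause, and must a learner give up the $\sqrt T$ rate to be protected against them?*

**Table 1.** Regret up to logarithmic factors, in fixed dimension $d$. The third row concerns bandits with movement costs, and the other rows concern control.

| | Corrupted costs | $M=0$ | General $M$ | $M=T$ |
|---|---|---|---|---|
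| Sun et al. (2023); Sun and Lu (2024) | none | $\sqrt T$ | N/A | N/A |
| Yan et al. (2024) | convex, smooth, announced | $\sqrt T$ | $\sqrt T+M^{2/3}$ | $T^{2/3}$ |
| Koren et al. (2017) | Lipschitz | $T^{\frac{d+1}{d+2}}$ | $T^{\frac{d+1}{d+2}}$ | $T^{\frac{d+1}{d+2}}$ |
| **Theorems 3 and 4** ($d\ge2$) | Lipschitz, unannounced | $\sqrt T$ | $\sqrt T+M^{\frac{d+1}{d+2}}$ | $T^{\frac{d+1}{d+2}}$ |

**Results.** We answer both parts for oblivious costs, known stable systems, semi-adversarial disturbances and fixed policy dimension $d\ge2$. In the worst case over systems, the minimax regret is $\widetilde\Theta(\sqrt T+M^{(d+1)/(d+2)})$. One controller, which plays in a bounded enlargement of $\Pi$, attains it for all $M$.

The second term is the regret of a Lipschitz bandit problem lasting only $M$ rounds. Thus hiding the corrupted rounds among clean ones does not change the exponent. In particular, the $\sqrt T$ rate withstands $T^{(d+2)/(2d+2)}$ non-convex costs, and this threshold is sharp. Further lower bounds show that the phenomenon needs both the curvature of the clean costs and the Lipschitz continuity of the others.

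**Techniques.** The result comes from an exact balance of exponents, which we first describe informally. Suppose the average loss looks like $\|x\|^2$, and we wish to exclude a hidden Lipschitz well of depth $\Delta$. The critical region has radius $\sqrt\Delta$ and holds $\Delta^{-d/2}$ possible wells. Each needs $\Delta^{-2}$ samples, at regret $\Delta$ per sample. The inspection therefore costs $\Delta^{-(d+2)/2}$. At the optimal Lipschitz precision $\Delta=T^{-1/(d+2)}$, this equals $\sqrt T$ in every dimension.

Three devices make this work against an adversary and in the presence of memory.

- A heavy-tailed perturbation lets the learner audit its own regret at all resolutions.
- A failed audit doubles the regret budget. We show that a failure either reveals many corruptions or comes with enough *negative* regret to pay for the doubling.
- Samples are drawn in batches and visited along a short tour, from a random start and in a random direction. This keeps the estimates unbiased and controls the memory effects.

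**Organization.** Section 2 states the problem and reviews related work. Section 3 gives the reduction, the algorithm, the central argument and the results. Section 4 concludes. The remaining proofs are in the appendices.

## 2. Preliminaries

### 2.1. Problem Setup

The matrices $\mathbf A,\mathbf B,\mathbf C$ are known and $\mathbf x_1=0$. The learner can therefore compute $\mathbf y_t^{\rm nat}$, the observation that zero inputs would have produced. A *disturbance-response policy* $P=(P^{[0]},\dots,P^{[m-1]})$ plays $\mathbf u_t=\sum_{i<m}P^{[i]}\mathbf y^{\rm nat}_{t-i}$ (Simchowitz et al., 2020). We take

$$\Pi=\Big\{P:\sum_i\|P^{[i]}\|_{\rm op}\le R_\Pi\Big\},\qquad d\triangleq m\,d_{\mathbf y}d_{\mathbf u}.$$

**Assumption 1 (Stability).** The spectral radius of $\mathbf A$ is less than one.

**Assumption 2 (Disturbance).** The pairs $(\boldsymbol\xi_{t-1},\mathbf e_t)$ are independent and bounded in norm by $W$. Their means are arbitrary, and $\mathrm{Cov}(\mathbf C\boldsymbol\xi_{t-1}+\mathbf e_t)\succeq\varsigma I$ for some $\varsigma>0$ and all $t\ge2$.

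**Assumption 3 (Cost).** The costs are fixed in advance. They satisfy $0\le c_t(\mathbf z)\le L_c(1+\|\mathbf z\|^2)$ and

$$|c_t(\mathbf z)-c_t(\mathbf z')|\le L_c\max\{1,\|\mathbf z\|,\|\mathbf z'\|\}\,\|\mathbf z-\mathbf z'\|.$$

All but at most $M$ of them are $\alpha_c$-strongly convex and $\beta_c$-smooth, with $\alpha_c>0$.

The means in Assumption 2 form the adversarial part of the disturbances. LQR costs with uniformly bounded, uniformly positive definite matrices are examples of clean costs. The learner knows $T$ and the constants above, except for $M$.

**Notations.** Norms are Euclidean and $\mathbb B$ is the unit ball. We write $\langle p,f\rangle$ for the mean of $f$ under a distribution $p$, and $f^a(u)$ for the average of $f$ over $u+a\mathbb B$. Throughout,

$$R\triangleq M^{\frac{d+1}{d+2}}.$$

The symbols $\widetilde{\mathcal O}$ and $\widetilde\Omega$ hide factors $(\log T)^{\mathcal O(d)}$ and constants independent of $T$ and $M$.

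### 2.2. Handling Corruptions and Non-Convexity

Luo et al. (2022) handle heterogeneous curvature in bandit convex optimization, and Yan et al. (2024) extend their method to control. Both observe the curvatures. With richer feedback, Kamijima and Ito (2024) study contaminated convex sequences. Charikar et al. (2026) interpolate between non-convex and strongly convex losses, using full information and an optimization oracle.

Corrupted feedback has been studied for convex, linear and Lipschitz bandits (Bubeck et al., 2017; Kang et al., 2023; Liu et al., 2024; Di and Gu, 2026). Those models impose no regularity on the corruption, so its worst-case price is at least linear in its amount. Our corrupted losses remain Lipschitz, and the comparator also pays them.

For adversarial Lipschitz bandits, discretization gives regret $\widetilde{\mathcal O}(T^{(d+1)/(d+2)})$ (Kleinberg, 2004; Kleinberg et al., 2008). Koren et al. (2017) retain this rate under metric movement costs. Podimata and Slivkins (2021) replace $d$ by a zooming dimension. For a fixed strongly convex quadratic that dimension is $d/2$, so their bound stays polynomially above $\sqrt T$. We know of no earlier algorithm that attains both endpoints of the last row of Table 1, even without memory.

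## 3. Our Method

Section 3.1 reduces control to an online game with switching penalties. Section 3.2 solves that game. Section 3.3 returns to control and states the lower bounds.

### 3.1. Reduction to Bandit Optimization with Switching Penalties

Let $\mathcal W\subset\mathbb R^d$ be convex and compact, with diameter at most one. The game lasts at most $T$ rounds, where $T\ge2$. In round $t$ the learner plays $X_t\in\mathcal W^+\triangleq\mathcal W+8\mathbb B$. It observes $Y_t\in[0,1]$, whose mean is $h_t(X_t)$ given the earlier feedback and the learner's draws so far. The losses $h_t$, the penalties $s_t$ and the length of the game are fixed in advance. We study

$$\mathrm{Reg}^{\rm SC}\triangleq\sum_th_t(X_t)-\min_{u\in\mathcal W}\sum_th_t(u)+\sum_{t\ge2}s_t(X_{t-1},X_t).$$

**Assumption 4 (Loss).** Each $h_t:\mathcal W^+\to[0,1]$ is 1-Lipschitz. Outside a set $\mathcal T$ of at most $M$ rounds, $h_t$ is convex and 1-smooth. For every interval $I$ with $|I|>M$, the sum $\sum_{t\in I\setminus\mathcal T}h_t$ is $\alpha(|I|-M)$-strongly convex, where $\alpha\in(0,1]$ is known.

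The last condition holds in particular if every clean loss is $\alpha$-strongly convex.

**Assumption 5 (Penalty).** In every round, $|s_t(x,x')|\le\|x-x'\|$. In all but at most $M$ rounds, also $s_t(x,x')+s_t(x',x)\le\|x-x'\|^2$.

**Lemma 1.** *Suppose a learner guarantees $\mathbb E[\mathrm{Reg}^{\rm SC}]\le\Psi(\alpha,M)$ under Assumptions 4–5 without knowing $M$, where $\Psi\ge0$. Then, under Assumptions 1–3, there is a controller that does not know $M$ and satisfies*

$$\mathbb E[\mathrm{Reg}^{\rm C}_T]\le\mathcal O(\log T)\cdot\big(1+\Psi(\alpha,M+\mathcal O(\log T))\big),\qquad\alpha=\Theta(1/\log T).$$

The proof, in Appendix B, uses the randomized lazy updates of Cassel and Koren (2020).

### 3.2. Non-Convex Corruptions with Switching Penalties

#### 3.2.1. The Algorithm

Fix a $1/T$-net $\mathcal N\subset\mathcal W$ with $|\mathcal N|\le(3T)^d$, and set

$$\ell=\lceil10d\log_2(3T)\rceil,\qquad\varepsilon=2^{-14}\alpha,\qquad K=\ell/\varepsilon.$$

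Let $\Lambda$ and $b_0$ be the least powers of two with $\Lambda\ge(200K)^{2d+2}$ and $b_0\ge\sqrt{2T}$. Put $B_0=\Lambda b_0$. If $B_0\ge T$, the learner plays a fixed point and has regret at most $B_0$. We assume $B_0<T$ from now on.

Time is divided into *stages* with budgets $B=\Lambda b\in\{B_0,2B_0,\dots\}$. A stage is divided into *epochs* of lengths $n=B,2B,4B,\dots$. We will always have $B\le n\le2T\le b^2$.

**Geometry of an epoch.** An epoch has a center $\theta\in\mathcal N$ and *levels* $\Gamma\in\{B,2B,\dots,n\}$. Define

$$\mu_\Gamma=\min\Big\{n,(\Gamma/\Lambda)^{\frac{d+2}{d+1}}\Big\},\qquad\omega_\Gamma=\min\Big\{\sqrt{\Gamma/n},\ \Gamma/\mu_\Gamma\Big\}.$$

Smoothing at width $\omega_\Gamma$ has total bias $\mathcal O(\Gamma)$ if at most $\mu_\Gamma$ rounds are corrupted. Write $\mu=\mu_B$ and $\omega=\omega_B$, and set

$$\rho=\min\big\{1,K\big(\sqrt{B/n}+\mu/n\big)\big\},\qquad\tau=bB/n,$$

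$$\mathcal U=\{u\in\mathcal N:\|u-\theta\|\le3\rho\},\qquad\Phi(u)=\varepsilon n\|u-\theta\|^2\,\mathbb 1\{\|u-\theta\|>\rho\}.$$

Here $\tau$ is the batch length, and $\Phi(u)$ is an additional regret allowance against a distant comparator $u$. The definitions give

$$\omega\le\sqrt{B/n}\le\rho,\qquad n^{-1/4}\le\rho,\qquad\mu\le n\rho,\qquad\Lambda\le\tau\le b.\tag{3.1}$$

Both $\tau$ and $n$ are powers of two, so $\tau$ divides $n$.

**Sampling.** Given a distribution $p$ on $\mathcal U$, draw $U\sim p$ and an independent radius

$$\varrho=\begin{cases}r&\text{with probability }1/(r^2\sqrt n),\text{ for each }r\in\{8\rho,16\rho,\dots\}\cap(0,8],\\7\rho&\text{with probability }b/n,\\2\omega&\text{otherwise.}\end{cases}$$

Then draw a point uniformly from $U+\varrho\mathbb B$, and let $\pi$ denote its density. By (3.1), the last case has probability at least $1/2$. We call the radii of the first case *tail radii*, and the corresponding samples *far*.

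**Statistics.** A *probe* is a pair $(u,\Gamma)$ of a net point and a level, of one of two kinds:

- $u\in\mathcal U$ and $\Gamma$ is any level, with width $a=\min\{\omega,\omega_\Gamma\}$;
- $u\notin\mathcal U$ and $\Gamma\ge\Phi(u)$, with width $a=\omega_\Gamma$.

Let $\pi_t$ be the density in force in round $t$. For each probe, define

$$q_t(x)=\frac{\mathbb 1\{\|x-u\|\le a\}}{\mathrm{vol}(a\mathbb B)\,\pi_t(x)},\qquad z_t(u,\Gamma)=\frac{4\ell}{\Gamma}\sup_xq_t(x).$$

With sums over the elapsed rounds of the current epoch, put

$$A=\sum_tY_t,\qquad\widehat F(u,\Gamma)=\sum_tY_tq_t(X_t),\qquad Z(u,\Gamma)=\sum_tz_t(u,\Gamma),$$

$$\widehat G(u,\Gamma)=\widehat F(u,\Gamma)-Z(u,\Gamma)-A.$$

The statistic $\widehat G$ is a cautious estimate of the learner's *gain* over $u$, namely

$$G(u)=F(u)-A,\qquad F(u)=\sum_th_t(u).$$

> **Algorithm 1** (Audited exponential weights)
>
> Begin each stage with $n=B$ and any $\theta\in\mathcal N$. Begin each epoch with all sums equal to zero, and repeat Steps 1–4 for $n/\tau$ batches.
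>
> 1. Set $p(u)\propto\exp\big(-\frac\ell B(\widehat F(u,B)-5Z(u,B))\big)$ on $\mathcal U$.
> 2. Draw $\tau$ independent samples from $\pi$. Form a shortest closed tour of the samples that are not far. Insert the far samples consecutively into this tour.
> 3. Play once around the resulting cycle, with a uniformly random start and direction.
> 4. **Test I.** Check that $\widehat G(u,\Gamma)\ge-21\Gamma$ for every probe.
>
> **Test II** (after the last batch). Find $\theta'\in\mathcal N$ such that every probe with $\Gamma\ge\Phi(u)$ satisfies
> $$\widehat G(u,\Gamma)\ge330\,\Phi'(u)-160\,\Gamma.$$
> Here $\Phi'$ is the allowance of an epoch with length $2n$ and center $\theta'$. Continue with that epoch.
>
> If either test fails, start a new stage with budget $2B$. A stage with $B\ge T$ skips the tests.

The numbers of stages, of epochs per stage, of levels and of tail radii are each at most $\ell$.

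#### 3.2.2. Our Analysis

The first lemma is the formal version of the balance described in the introduction. Write

$$\kappa_\Gamma\triangleq\frac{\sqrt{\Gamma/n}}{\omega_\Gamma}=\max\Big\{1,\frac{\mu_\Gamma}{\sqrt{n\Gamma}}\Big\}.$$

**Lemma 2.** *Every level satisfies $\kappa_\Gamma^d\le\Gamma/(\Lambda\sqrt n)$. Moreover, in every round:*

*(a) $z_t(u,\Gamma)\le\Gamma/n$ for probes with $u\notin\mathcal U$;*

*(b) $z_t(u,\Gamma)\le z_t(u,B)\le1$ for probes with $u\in\mathcal U$;*

*(c) $\langle p_t,z_t(\cdot,B)\rangle\le b/n$.*

Let $B_*=\max\{B,\Lambda R\}$, and call a stage *adequate* if $B\ge\Lambda R$. These notions are used only in the analysis.

**Lemma 3.** *With probability at least $1-1/T$, the following hold after every completed batch.*

*(a) For every $u\in\mathcal N$, some probe $(u,\Gamma)$ satisfies*

$$\Phi(u)\le\Gamma\le2(B_*+\Phi(u)),\qquad G(u)\ge\widehat G(u,\Gamma)-4\Gamma.$$

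*(b) In an adequate stage, every probe with $u\in\mathcal U$ satisfies*

$$G(u)\ge-17B,\qquad\widehat G(u,\Gamma)\ge\tfrac12G(u)-12.5\,\Gamma.$$

*(c) In an adequate stage, every probe with $u\notin\mathcal U$ satisfies $\widehat G(u,\Gamma)\ge G(u)-6\Gamma$.*

Both lemmas are proved in Appendix C. We now give the central argument. A test can fail even when $M=0$, because the adversary may move the minimizer. Part (ii) below shows that such a failure is profitable.

**Theorem 1 (Key Technical Result).** *On the event of Lemma 3, fix $u^\star\in\mathcal N$ and a stage. Let $S$ be the sum of $Y_t-h_t(u^\star)$ over that stage.*

*(i) Always, $S\le328\,\ell B_*$.*

*(ii) If the stage is adequate and ends with a failed test, then $S\le(328-2^{14})\,\ell B$.*

*Proof.* **Step 1: passed tests bound the regret.** By Lemma 3(a), for every $u\in\mathcal N$,

$$\text{Test I passes}\ \Longrightarrow\ G(u)\ge-50(B_*+\Phi(u)),\tag{3.2}$$

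$$\text{Test II passes}\ \Longrightarrow\ G(u)\ge330\,\Phi'(u)-328(B_*+\Phi(u)).\tag{3.3}$$

If $B\ge T$, the theorem is trivial. Otherwise let the stage have $J\le\ell$ epochs, with allowances $\Phi_1,\dots,\Phi_J$. The first epoch has $\rho=1$, so $\Phi_1=0$. Summing (3.3), the first $J-1$ epochs contribute at most

$$328(J-1)B_*-330\,\Phi_J(u^\star)\tag{3.4}$$

to $S$. In the last epoch, at most $\tau\le B$ rounds follow the last passed Test I, or the start of the epoch if none was passed. By (3.2), that epoch contributes at most $51B_*+50\Phi_J(u^\star)$. Hence

$$S\le328\,\ell B_*-\Phi_J(u^\star),\tag{3.5}$$

which proves (i). From now on the stage is adequate, so $B_*=B$ and $M\le b^{(d+2)/(d+1)}$.

**Step 2: Test II does not fail.** Suppose that the last Test I of an epoch has passed, and let $\rho'$ be the radius of the next epoch. Probes with $\Phi'(u)=0$ pass Test II because they passed Test I. So we may assume $\rho'<1$. The definition of $\rho'$ then gives $M\le2n\rho'/K\le n/2$.

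The sum of the clean losses of the epoch is therefore $\alpha n/2$-strongly convex. Let $v$ be its minimizer over $\mathcal W$, and let $\theta'$ be a nearest net point to $v$. Consider a probe with $\Gamma\ge\Phi(u)$ and $D\triangleq\|u-\theta'\|>\rho'$. Since $\rho'\ge10/T$, we have $\|u-v\|\ge0.9D$. Thus

$$G(u)-G(\theta')\ge\frac{\alpha n}4\|u-v\|^2-1-MD\ge\frac{\alpha n}8D^2-1=1024\,\Phi'(u)-1.\tag{3.6}$$

Next we bound $G(\theta')$. If $\theta'\in\mathcal U$, then $G(\theta')\ge-17B$ by Lemma 3(b). Otherwise $\|\theta'-\theta\|>3\rho$, and

$$\Phi(\theta')\le3\varepsilon nD^2+2\Phi(u).$$

Indeed, if $\|u-\theta\|>\rho$, this is the squared triangle inequality. If $\|u-\theta\|\le\rho$, it follows from $\|\theta'-\theta\|\le\frac32D$. Using (3.2), we obtain in all cases

$$G(\theta')\ge-50B-75\,\Phi'(u)-100\,\Phi(u).$$

Together with (3.6), this gives $G(u)\ge949\Phi'(u)-151\Gamma$. Lemma 3(b) and (c) now yield $\widehat G(u,\Gamma)\ge474\Phi'(u)-157\Gamma$. So $\theta'$ passes Test II.

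**Step 3: a failure of Test I yields a gain.** By Lemma 3(b), probes with $u\in\mathcal U$ satisfy $\widehat G\ge-8.5B-12.5\Gamma\ge-21\Gamma$. A failing probe $(u,\Gamma)$ therefore has $D\triangleq\|u-\theta\|>3\rho$. By Lemma 3(c), it satisfies $G(u)\le-15\Phi(u)$. In particular $\rho<1$, so

$$B\le n\rho^2/K^2,\qquad\mu\le n\rho/K.\tag{3.7}$$

If $\|u^\star-\theta\|>\rho$, then (3.5) gives $S\le328\ell B-\varepsilon n\rho^2$.

Suppose instead that $\|u^\star-\theta\|\le\rho$. Let $\lambda=\rho/\|u-u^\star\|$, so that $3\rho/(4D)\le\lambda\le1/2$, and put $u'=(1-\lambda)u^\star+\lambda u$. This point is within $2\rho$ of $\theta$. Its nearest net point lies in $\mathcal U$, so $G(u')\ge-18B$.

The clean losses are convex. Each of the at most $\mu$ corrupted losses of the epoch violates the convexity inequality at $u'$ by at most $2\rho$. Hence

$$-18B\le G(u')\le(1-\lambda)G(u^\star)+\lambda G(u)+2\mu\rho.$$

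Here $\lambda G(u)\le-15\lambda\varepsilon nD^2\le-30\varepsilon n\rho^2$, while (3.7) gives $18B+2\mu\rho\le20\varepsilon n\rho^2$. It follows that $G(u^\star)\ge\varepsilon n\rho^2$. With (3.4), we again obtain $S\le328\ell B-\varepsilon n\rho^2$.

Finally, $\varepsilon n\rho^2\ge\varepsilon K^2B\ge2^{14}\ell B$. This proves (ii). □

The tours keep the switching penalties within the same budgets.

**Lemma 4.** *If $d\ge2$ and Assumption 5 holds, then*

$$\mathbb E\sum_ts_t(X_{t-1},X_t)\le\mathbb E\sum_{\rm stages}3\ell B+\mathcal O(\ell^2\Lambda R),$$

*where the hidden constant is absolute.*

**Theorem 2.** *Let Assumption 4 hold. Suppose either that $s_t\equiv0$, or that $d\ge2$ and Assumption 5 holds. Then Algorithm 1, which is given neither $M$ nor $\mathcal T$, satisfies*

$$\mathbb E[\mathrm{Reg}^{\rm SC}]\le\Big(\frac{Cd\log T}{\alpha}\Big)^{2d+4}\Big(\sqrt T+M^{\frac{d+1}{d+2}}\Big)$$

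*for an absolute constant $C$.*

*Proof.* Replace the best comparator by a net point $u^\star$, at a cost of at most one. Charge each stage the amount $S+3\ell B$. Since $\mathbb EY_t=\mathbb Eh_t(X_t)$, Lemma 4 reduces the claim to bounding the expected total charge. That total is always $\mathcal O(\ell T)$, so the failure event of Lemma 3 contributes $\mathcal O(\ell)$.

On the event of Lemma 3, we apply Theorem 1. The inadequate stages are charged at most $331\ell^2\Lambda R$ in total. An adequate stage is charged at most $331\ell B$, and at most $-662\ell B$ if it ends with a failed test.

If there are at least two adequate stages, the second-to-last pays for the last, so their total charge is at most zero. If there is exactly one, its budget is at most $\max\{B_0,2\Lambda R\}$. The total is thus $\mathcal O(\ell^2\Lambda(\sqrt T+R))$. □

**Remark 1.** Several ingredients come from earlier work. The bonus in Step 1 of Algorithm 1 is that of Exp3.P (Auer et al., 2002), applied to smoothed actions as in Krishnamurthy et al. (2020). Testing a favorable model while exploiting it goes back to Bubeck and Slivkins (2012). Negative regret is used to pay for a change of strategy by Auer and Chiang (2016) and Agarwal et al. (2017). Our contributions are the multi-resolution audit, the dichotomy of Theorem 1, and their combination with random tours. ◁

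### 3.3. Back to Bandit Linear Control

Combining Lemma 1 and Theorem 2 gives the control guarantee.

**Theorem 3.** *Fix $d\ge2$. Under Assumptions 1–3, one controller, which uses policies from a bounded enlargement of $\Pi$, satisfies for every $M\le T$*

$$\mathbb E[\mathrm{Reg}^{\rm C}_T]\le\widetilde{\mathcal O}\big(\sqrt T+M^{\frac{d+1}{d+2}}\big).$$

① **The two endpoints.** Protection against non-convexity leaves the exponent of the fast rate unchanged.

**Corollary 1.** *The controller of Theorem 3 has expected regret $\widetilde{\mathcal O}(\sqrt T)$ if all costs are strongly convex and smooth. It has expected regret $\widetilde{\mathcal O}(T^{(d+1)/(d+2)})$ even if none is convex.*

② **Tolerated corruptions.** Paying one unit per corruption would allow only $\sqrt T$ of them. The true threshold is polynomially larger.

**Corollary 2.** *The same controller has expected regret $\widetilde{\mathcal O}(\sqrt T)$ whenever $M\le T^{(d+2)/(2d+2)}$.*

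③ **Optimality and limits.** The next theorem matches these rates and shows that two natural relaxations are impossible. Each bound refers to the expected regret on some oblivious sequence. The proof is in Appendix D.

**Theorem 4.** *Fix $d\ge1$ and $\alpha=1/200$, let $\mathcal W=\frac12\mathbb B$, and let $T$ be large. Consider any learner in the game with exact feedback, no penalties and losses in $[0,1]$.*

*(i) Under Assumption 4, its worst-case regret is $\widetilde\Omega(\sqrt T+M^{(d+1)/(d+2)})$ for each $M\le T$, even if $M$ is known. The same bound holds for every controller on some system with policy dimension $d$ satisfying Assumptions 1–3.*

*(ii) If strong convexity is dropped from Assumption 4, its worst-case regret is $\widetilde\Omega\big(\sqrt T\,(M/\sqrt T)^{d/(d+2)}\big)$ for $\sqrt T\le M\le T$, even if $M$ is known.*

*(iii) Suppose its regret is at most $Q\in[1,T^{(d+1)/(d+2)}]$ on all convex, 1-smooth, 1-Lipschitz sequences. Then it is $\widetilde\Omega(TQ^{-1/(d+1)})$ on some 1-Lipschitz sequence.*

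*(iv) Fix $\chi\in(0,1)$, and suppose its regret is $\widetilde{\mathcal O}(\sqrt T)$ under Assumption 4 with $M=0$. Then it is $\widetilde\Omega\big(T^{1-\chi/(2\chi+(2-\chi)d)}\big)$ on some sequence of $\chi$-Hölder losses with constant one.*

By (ii), the threshold of Corollary 2 falls to at most $\sqrt T$ when the clean losses have no curvature. By (iii), any polynomial improvement over the Lipschitz rate on all smooth convex sequences forfeits the optimal Lipschitz rate. The bound in (iv) exceeds the rate $T^{1-\chi/(2\chi+d)}$ that discretization attains for Hölder losses.

**Remark 2.** When the corrupted costs are convex, smooth and announced, the bound $\sqrt T+M^{2/3}$ of Yan et al. (2024) is smaller than ours for $d\ge2$. Part (iii) shows that no learner that observes only loss values can have both guarantees. ◁

## 4. Conclusion and Future Directions

In fixed dimension, $M$ unannounced non-convex Lipschitz costs add the regret of an $M$-round Lipschitz bandit problem to the $\sqrt T$ rate, up to logarithms. Not knowing $M$ does not change the exponents.

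Our algorithm stores $T^{\mathcal O(d)}$ statistics, plays outside the comparator class, and has a prefactor exponential in $d$. It would be valuable to remove these limitations. We also leave open fully adversarial disturbances, control with a single policy parameter, and the optimal exponent for each individual system.

## References

- A. Agarwal, H. Luo, B. Neyshabur, and R. Schapire. Corralling a band of bandit algorithms. *COLT*, 2017.
- P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- P. Auer and C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. *COLT*, 2016.
- S. Bubeck, Y. T. Lee, and R. Eldan. Kernel-based methods for bandit convex optimization. *STOC*, 2017.
- S. Bubeck and A. Slivkins. The best of both worlds: stochastic and adversarial bandits. *COLT*, 2012.
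- A. Cassel and T. Koren. Bandit linear control. *NeurIPS*, 2020.
- M. Charikar, C. Pabbaraju, and A. Tewari. From non-convex to strongly convex: curvature-adaptive FTPL for online optimization. arXiv:2606.02948, 2026.
- Q. Di and Q. Gu. Nearly minimax optimal regret for adversarial linear bandits with strong corruptions. arXiv:2610.38243, 2026.
- L. Few. The shortest path and the shortest road through $n$ points. *Mathematika*, 1955.
- H. Hadiji. Polynomial cost of adaptation for X-armed bandits. *NeurIPS*, 2019.
- T. Kamijima and S. Ito. Contaminated online convex optimization. arXiv preprint, 2024.
- Y. Kang, C.-J. Hsieh, and T. C. M. Lee. Robust Lipschitz bandits to adversarial corruptions. arXiv:2305.18543, 2023.
- R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. *NIPS*, 2004.
- R. Kleinberg, A. Slivkins, and E. Upfal. Multi-armed bandits in metric spaces. *STOC*, 2008.
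- T. Koren, R. Livni, and Y. Mansour. Multi-armed bandits with metric movement costs. *NIPS*, 2017.
- A. Krishnamurthy, J. Langford, A. Slivkins, and C. Zhang. Contextual bandits with continuous actions: smoothing, zooming, and adapting. *JMLR*, 2020.
- H. Liu, A. Tajdini, A. Wagenmaker, and C.-Y. Wei. Corruption-robust linear bandits: minimax optimality and gap-dependent misspecification. arXiv:2410.07533, 2024.
- A. Locatelli and A. Carpentier. Adaptivity to smoothness in X-armed bandits. *COLT*, 2018.
- H. Luo, M. Zhang, and P. Zhao. Adaptive bandit convex optimization with heterogeneous curvature. *COLT*, 2022.
- C. Podimata and A. Slivkins. Adaptive discretization for adversarial Lipschitz bandits. *COLT*, 2021.
- O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.
- M. Simchowitz, K. Singh, and E. Hazan. Improper learning for non-stochastic control. *COLT*, 2020.
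- A. Suggala, Y. J. Sun, P. Netrapalli, and E. Hazan. Second order methods for bandit optimization and control. *COLT*, 2024.
- Y. J. Sun and Z. Lu. Tight rates for bandit control beyond quadratics. arXiv:2410.00993, 2024.
- Y. J. Sun, S. Newman, and E. Hazan. Optimal rates for bandit nonstochastic control. *NeurIPS*, 2023.
- Y.-H. Yan, J. Wang, and P. Zhao. Handling heterogeneous curvatures in bandit LQR control. *ICML*, 2024.

## A. Batches and Tours

The first lemma handles the dependence created by reordering a batch.

**Lemma 5.** *Let $V_1,V_2,\dots$ be adapted. Suppose that, given the past, $0\le V_j\le\Sigma_j$, where $\Sigma_j$ is a sum of $\tau$ i.i.d. variables with mean one and values in $[0,\nu_j]$, and $\nu_j$ is predictable. Let $\lambda>0$ satisfy $\lambda\nu_j\le1/4$ and $\lambda\tau\le1/4$. With probability at least $1-2e^{-\ell}$, for all $J$,*

$$\Big|\sum_{j\le J}\big(V_j-\mathbb E[V_j\mid\text{past}]\big)\Big|\le4\lambda\tau\sum_{j\le J}(\nu_j+\tau)+\frac\ell\lambda.$$

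*Proof.* Condition on the past and drop the index. The moment generating function $\varphi$ of one summand satisfies $\varphi(\lambda)\le1+2\lambda$, $\varphi'(\lambda)\le2$ and $\varphi''(\lambda)\le2\nu$. Hence $\varphi(\lambda)^\tau\le2$ and

$$\mathbb E[\Sigma^2e^{\lambda\Sigma}]=(\varphi^\tau)''(\lambda)\le4\tau\nu+8\tau^2.$$

From $e^x\le1+x+\frac12x^2e^{|x|}$, we get $\mathbb Ee^{\pm\lambda(V-\mathbb EV)}\le e^{4\lambda^2\tau(\nu+\tau)}$. Apply Ville's maximal inequality to the two resulting supermartingales. □

The next bound is classical (see Few, 1955).

**Lemma 6.** *For $d\ge2$, any collection of at most $\tau$ points in a ball of radius $r$ has a closed tour of length at most $16r\tau^{1-1/d}$.*

*Proof.* By a volume argument, any $k\ge2$ such points include two within distance $4rk^{-1/d}$. Remove one of them, build a tour of the others, and reinsert it next to its neighbor. This adds at most $8rk^{-1/d}$ to the length. Finally, $\sum_{k\le\tau}k^{-1/d}\le2\tau^{1-1/d}$. □

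## B. Omitted Details of Section 3.1 (Proof of Lemma 1)

Constants in this section may depend on the system, the policy class and the parameters in Assumptions 1–3, other than $M$. Rescale $\Pi$ to a set $\mathcal W$ of diameter one. Any sequence of policies from $\mathcal W^+$ produces uniformly bounded inputs and observations.

**Block losses.** Split time into blocks of length $H=\Theta(\log T)$, with $H\ge m$. By stability, $H$ can be chosen so that ignoring inputs more than $H$ rounds old changes each cost by at most $T^{-3}$.

Let $g_k(w,w')$ be the total truncated cost of block $k$ when $w$ is used in block $k-1$ and $w'$ in block $k$. Put $f_k(w)=g_k(w,w)$. Each $g_k$ is a sum of $H$ costs composed with affine maps of bounded norm. So there is a known $L=\Theta(H)$ such that $g_k/L$ and $f_k/L$ take values in $[0,1]$ and are 1-Lipschitz. They are also convex and 1-smooth if the block contains no corrupted cost. The first block and a final incomplete block contribute $\mathcal O(H)$ to the regret, and we ignore them.

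**The controller.** Draw independent fair bits $\beta_1,\beta_2,\dots$, and call $k\ge2$ an *update block* if $(\beta_{k-1},\beta_k)=(0,1)$. During block $k$, use the learner's current decision $w_k$. After an update block, send the learner a Bernoulli variable whose mean is the observed block cost divided by $L$, clipped at one. Then request its next decision.

Update blocks are never adjacent, so $w_k=w_{k-1}$ in each of them. The Bernoulli mean thus differs from $f_k(w_k)/L$ by $\mathcal O(T^{-3})$. We can couple the run with an ideal run, whose means are exactly $f_k(w_k)/L$, so that they agree with probability $1-\mathcal O(T^{-2})$. It suffices to analyze the ideal run with truncated costs.

**The regret identity.** Condition on the disturbances. This fixes the functions $g_k$ and the best policy $w^\star$. The decision $w_{k-1}$ is independent of $(\beta_{k-1},\beta_k)$, and so

$$\mathbb E[f_k(w_{k-1})-f_k(w^\star)]=4\,\mathbb E\big[\mathbb 1\{k\text{ is an update block}\}\,(f_k(w_k)-f_k(w^\star))\big].$$

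The remaining cost, $g_k(w_{k-1},w_k)-f_k(w_{k-1})$, vanishes unless $k-1$ is an update block.

List the update blocks as $k_1<k_2<\cdots$, and define

$$h_j=\frac{f_{k_j}}L,\qquad s_{j+1}(w,w')=\frac{g_{k_j+1}(w,w')-g_{k_j+1}(w,w)}{4L}.$$

Given the bits and the disturbances, this is an oblivious game of length at most $T$. The identity above gives

$$\mathbb E[\mathrm{Reg}^{\rm C}_T]\le4L\,\mathbb E[\mathrm{Reg}^{\rm SC}]+\mathcal O(H).$$

For a clean block, $s_j(w,w')+s_j(w',w)$ is a mixed second difference of the smooth function $g_k/(4L)$. It is therefore at most $\|w-w'\|^2$. This verifies Assumption 5 and every part of Assumption 4 except strong convexity.

**Strong convexity.** Let $\phi_t$ stack $\mathbf y_t^{\rm nat},\dots,\mathbf y_{t-m+1}^{\rm nat}$, and let $\mathcal F_t$ be generated by the pairs $(\boldsymbol\xi_{s-1},\mathbf e_s)$ with $s\le t$. We claim that

$$\mathbb E[\phi_t\phi_t^\top\mid\mathcal F_{t-m}]\succeq\varsigma'I\qquad(t>m)$$

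for a constant $\varsigma'>0$.

Fix vectors $a_0,\dots,a_{m-1}$ and put $S_j=\sum_{i\ge j}a_i^\top\mathbf y_{t-i}^{\rm nat}$. Write $\|\cdot\|_{L^2}$ for the $L^2$ norm conditional on $\mathcal F_{t-m}$. Conditioning further on $\mathcal F_{t-j-1}$ and using Assumption 2, we find

$$\sqrt\varsigma\,\|a_j\|\le\|S_j\|_{L^2}\le\|S_0\|_{L^2}+\mathcal O\Big(\sum_{i<j}\|a_i\|\Big).$$

Induction on $j$ gives $\sum_j\|a_j\|=\mathcal O(\|S_0\|_{L^2})$, which proves the claim.

Now condition on the bits only. Since $H\ge m$, the conditionally centered matrices $\phi_{kH}\phi_{kH}^\top$ are bounded martingale differences. Apply Azuma's inequality entrywise, with a union bound over intervals. With probability $1-T^{-2}$, every interval $I$ of the game containing $N$ clean rounds satisfies

$$\sum_{j\in I,\ j\text{ clean}}\phi_{k_jH}\phi_{k_jH}^\top\succeq\frac{\varsigma'}2\big(N-\mathcal O(\log T)\big)I.$$

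For a clean block, $f_k(P)-\frac{\alpha_c}2\|P\phi_{kH}\|^2$ is convex. Hence Assumption 4 holds on this event with $\alpha=\Theta(1/H)$ and with $M+\mathcal O(\log T)$ in place of $M$. The complementary event contributes $\mathcal O(1)$. □

## C. Omitted Proofs of Section 3.2

We use the following moment bounds, which follow from (3.1) and $\sqrt n\le b$:

$$\mathbb E\varrho^2\le4\omega^2+\frac{49b}n+\frac\ell{\sqrt n}\le\frac{5B}n,\qquad\mu\,\mathbb E\varrho\le2\mu\omega+7b+\frac\mu{4\rho\sqrt n}\le3B.\tag{C.1}$$

Because the starting point of a batch is uniform, each $X_t$ has density $\pi$ given the history before that batch.

### C.1. Proof of Lemma 2

Let $\gamma=\Gamma/\Lambda$, so that $\gamma\ge b\ge\sqrt n$. The two upper bounds defining $\mu_\Gamma$ give

$$\mu_\Gamma^d=\mu_\Gamma^{\frac{d+1}2}\mu_\Gamma^{\frac{d-1}2}\le\gamma^{\frac{d+2}2}n^{\frac{d-1}2}=(n\gamma)^{d/2}\frac\gamma{\sqrt n}.$$

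Thus $\kappa_\Gamma^d\le\gamma/\sqrt n$, as claimed. Since $\rho\le2K\kappa_B\sqrt{B/n}$ and $\tau=\Lambda b^2/n$, we also obtain

$$\Big(\frac\rho\omega\Big)^d\le(2K)^d\frac{b^2}n,\qquad n\rho^2\tau^{-1/d}\le4K^2\Lambda^{-1/d}B\le10^{-4}B.\tag{C.2}$$

**(a)** Put $\bar r=\sqrt{\Gamma/(\varepsilon n)}$, so that $3\rho<\|u-\theta\|\le\bar r$. Every point of $u+\omega_\Gamma\mathbb B$ is within $\min\{2,3\bar r\}$ of every point of $\mathcal U$. Some tail radius $r$ satisfies $\min\{2,3\bar r\}\le r\le6\bar r$. Its contribution to $\pi_t$ gives

$$\sup q_t\le r^2\sqrt n\Big(\frac r{\omega_\Gamma}\Big)^d\le\Big(\frac6{\sqrt\varepsilon}\Big)^{d+2}\frac\Gamma{\sqrt n}\,\kappa_\Gamma^d\le\Big(\frac6{\sqrt\varepsilon}\Big)^{d+2}\frac{\Gamma^2}{\Lambda n}\le\frac{\Gamma^2}{4\ell n}.$$

**(b)** We can write

$$\omega_\Gamma=\min\Big\{\sqrt{\Gamma/n},\ \max\big\{\Gamma/n,\ \Lambda^{\frac{d+2}{d+1}}\Gamma^{-\frac1{d+1}}\big\}\Big\}.$$

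Hence $\Gamma\omega_\Gamma^d$ is nondecreasing in $\Gamma$. The width $a$ of the probe therefore satisfies $a\le\omega$ and $\Gamma a^d\ge B\omega^d$, which gives $z_t(u,\Gamma)\le z_t(u,B)$.

The ball of radius $7\rho$ around any point of $\mathcal U$ contains $u+\omega\mathbb B$. By (C.2),

$$z_t(u,B)\le\frac{4\ell}B\cdot\frac nb\Big(\frac{7\rho}\omega\Big)^d\le\frac{4\ell(14K)^d}\Lambda\le1.$$

**(c)** At level $B$, the radius $2\omega$ gives $\sup q_t\le2^{d+1}/p_t(u+\omega\mathbb B)$. Partition $\mathcal U$ into at most $(13\rho/\omega)^d$ sets of diameter at most $\omega$. Each set contributes at most one to $\sum_up_t(u)/p_t(u+\omega\mathbb B)$. By (C.2),

$$\langle p_t,z_t(\cdot,B)\rangle\le\frac{8\ell(52K)^d}\Lambda\cdot\frac bn\le\frac bn.\qquad\square$$

### C.2. Proof of Lemma 3

Condition on the history before an epoch. For a probe of width $a$, write $F^a(u)=\sum_th_t^a(u)$.

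**Concentration.** Over one batch, $\sum_tY_tq_t(X_t)$ has conditional mean $\sum_th_t^a(u)$. It is at most $\sum_tq_t(X_t)$. The latter sum does not depend on the ordering, so it is a sum of $\tau$ i.i.d. variables with mean one.

Apply Lemma 5 with $\lambda=\ell/\Gamma$. Its conditions hold by Lemma 2 and $\tau\le b$. Since $4\ell n\tau/\Gamma\le\Gamma$, we get

$$|\widehat F(u,\Gamma)-F^a(u)|\le Z(u,\Gamma)+2\Gamma.\tag{C.3}$$

The same lemma, with $\nu_j=1$ and $\lambda=\ell/B$, gives

$$A\le\sum_t\langle\pi_t,h_t\rangle+2B.\tag{C.4}$$

Each statement holds at all batch ends with probability at least $1-2e^{-\ell}$.

**Exponential weights.** Let $\eta=\ell/B$. For one batch, let $y(u)$ be the increment of $\widehat F(u,B)$, let $\bar y(u)$ be its conditional mean, and let $z(u)=z_t(u,B)$. Then $\eta\,\mathbb Ey^2\le\tau z/4+\eta\tau^2$ and $5\eta\tau z\le1$. Using $e^{-x}\le1-x+x^2$ for $x\ge-1$,

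$$\mathbb Ee^{-\eta(y-5\tau z)}\le1-\eta\big(\bar y-11\tau z-\eta\tau^2\big).$$

Consequently,

$$\Big(\sum_{u\in\mathcal U}e^{-\eta(\widehat F(u,B)-5Z(u,B))}\Big)\exp\Big(\eta\sum_{\rm batches}\big\langle p,\ \bar y-11\tau z-\eta\tau^2\big\rangle\Big)$$

is a nonnegative supermartingale with initial value $|\mathcal U|\le e^\ell$. With probability at least $1-e^{-\ell}$, it never exceeds $e^{2\ell}$. By Lemma 2(c), the two subtracted terms sum to at most $11b+\ell b\le B$. So for every $u\in\mathcal U$,

$$\sum_t\langle p_t,h_t^\omega\rangle\le\widehat F(u,B)-5Z(u,B)+3B.\tag{C.5}$$

There are at most $\ell^2$ epochs and at most $\ell|\mathcal N|$ probes per epoch. The total failure probability of (C.3)–(C.5) is at most $5\ell^3|\mathcal N|e^{-\ell}\le1/T$. The rest of the proof is deterministic.

**Part (a).** Smoothness on clean rounds and Lipschitz continuity on the others give

$$|F^a(u)-F(u)|\le na^2/2+\min\{M,n\}\,a.$$

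If $\Gamma\ge\Lambda R$, then $\min\{M,n\}\le\mu_\Gamma$, so the left side is at most $2\Gamma$. The same is trivially true if $\Gamma=n$. For these levels, (C.3) gives

$$G(u)-2Z(u,\Gamma)-4\Gamma\le\widehat G(u,\Gamma)\le G(u)+4\Gamma.\tag{C.6}$$

Take the least level that is at least $\min\{n,\max\{B_*,\Phi(u)\}\}$. Since $\Phi(u)\le n$, it has all the properties required in (a).

**Parts (b) and (c).** In an adequate stage, (C.6) holds at every level, and at most $\mu$ rounds of the epoch are corrupted. Part (c) follows at once, because $Z(u,\Gamma)\le\Gamma$ by Lemma 2(a).

For (b), the perturbation around $U$ is symmetric. Hence (C.1) gives

$$\sum_t\langle\pi_t,h_t\rangle\le\sum_t\langle p_t,h_t\rangle+\frac n2\mathbb E\varrho^2+\mu\,\mathbb E\varrho\le\sum_t\langle p_t,h_t^\omega\rangle+8B.$$

Combining this with (C.4), (C.5) and (C.3), we obtain

$$G(u)\ge4Z(u,B)-17B\qquad(u\in\mathcal U).$$

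This proves the first inequality of (b). By Lemma 2(b), it also gives $2Z(u,\Gamma)\le\frac12(G(u)+17B)$. Substituting in (C.6) proves the second. □

### C.3. Proof of Lemma 4

Call a transition *regular* if it satisfies the second condition of Assumption 5. Always $|s_t|\le17$. For each batch, we condition on the history before it. We treat the transition after the batch as though the epoch continued with updated weights. Correcting this at the actual end of an epoch costs at most $34\le B$.

**Transitions inside a batch.** The pair $(X_{t-1},X_t)$ is a uniformly random directed edge $e$ of the cycle, so it is exchangeable.

Samples that are not far lie within $10\rho$ of $\theta$. By Lemma 6, edges between them have total length at most $160\rho\tau^{1-1/d}$, and each has length at most $20\rho$. Any other edge has length at most $3r$, where $r$ is the larger radius drawn for its endpoints. Each sample belongs to two edges. Therefore

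$$\mathbb E|e|\le160\rho\tau^{-1/d}+2n^{-1/4},\qquad\mathbb E|e|^2\le3200\rho^2\tau^{-1/d}+\frac{18\ell}{\sqrt n}.\tag{C.7}$$

By exchangeability, a regular transition costs at most $\frac12\mathbb E|e|^2$ in expectation. By (C.2), the total over an epoch is at most $0.16B+9\ell b\le B/2$.

**Transitions between batches.** Let $X\sim\pi$ be the last point of a batch, and let $X'\sim\pi'$ be the next point. By (C.1), each has mean squared distance at most $14\rho^2$ from $\theta$. In particular, $\mathbb E\|X-X'\|\le8\rho$.

In the notation of Appendix C.2, the updated weights satisfy $p'(u)\ge p(u)(1-\eta y(u)-5\eta\tau)$. Hence $\mathbb E\,\mathrm{TV}(\pi,\pi')\le6\eta\tau$.

Let $X''\sim\pi$ be independent of the batch. Since $(X,X'')$ is exchangeable, a regular transition satisfies

$$\mathbb Es_t(X,X')\le\mathbb Es_t(X,X'')+204\eta\tau\le14\rho^2+204\eta\tau.$$

There are at most $n/\tau$ such transitions in an epoch. By (C.2) and $n\le b^2$, their total is at most $B/2$.

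**Irregular transitions.** We use $\min\{M,N\}\le RN^{1/(d+2)}$, once with $N=n$ and once with $N=n/\tau$. By (C.7) and $d\ge2$, the irregular transitions of an epoch cost at most

$$2R+160R\,\rho\,n^{\frac1{d+2}}\tau^{-1/d}+8\rho\min\{M,n/\tau\}.\tag{C.8}$$

Suppose first that $\mu\le\sqrt{nB}$. Then $\rho\le2K\sqrt{B/n}$. Since $n/\tau=\Lambda(n/B)^2\ge1$, we get

$$\rho\,(n/\tau)^{\frac1{d+2}}\le\rho\,(n/\tau)^{1/4}\le2K\Lambda^{1/4}.$$

So (C.8) is $\mathcal O(\Lambda R)$.

Suppose instead that $\mu>\sqrt{nB}$. Then $\rho\le2K\mu/n$. Since $\tau\ge b^2/n\ge\mu^{2(d+1)/(d+2)}/n$,

$$\rho\,n^{\frac1{d+2}}\tau^{-1/d}\le2K(\mu/n)^{1-\frac1d-\frac1{d+2}}\le2K.$$

Moreover, $n<\mu^2/B$ and $\mu/b\le b^{1/(d+1)}\le b^{1/3}$. Therefore

$$\frac{8\rho n}\tau\le\frac{16K\mu n}{bB}\le\frac{16K}{\Lambda^2}\Big(\frac\mu b\Big)^3\le B.$$

So (C.8) is at most $B+\mathcal O(\Lambda R)$.

In all, the conditional expected penalties of an epoch sum to at most $3B+\mathcal O(\Lambda R)$. Summing over epochs proves the lemma. □

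## D. Omitted Proofs of Section 3.3 (Proof of Theorem 4)

We adapt the two-point argument of Shamir (2013) and the hidden-well arguments of Kleinberg (2004) and Locatelli and Carpentier (2018).

Take $h_t=g_t+\frac12+\zeta_t$, with $|g_t|\le3/8$ on $\mathcal W^+$. The offsets $\zeta_t$ are independent $N(0,\sigma^2)$ variables conditioned on $|\zeta_t|\le1/8$, where $\sigma^2=1/(1000\ln T)$. They do not affect the regret of a given sequence of plays. The conditioning changes the law of the transcript by at most $2T^{-6}$ in total variation, so we compute with Gaussian offsets. Averaging then yields deterministic hard sequences. Below, $c>0$ is a sufficiently small constant.

**A common step.** Consider $k$ disjoint balls in $\mathcal W$, with centers $v_i$ and radius $\Delta^{1/\chi}$. We take $\chi=1$ except in part (iv). Define the wells

$$\psi_i(x)=\tfrac12\big(\Delta-\|x-v_i\|^\chi\big)_+.$$

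For $n$ rounds, instance $0$ uses a function $g$, and instance $i$ uses $g-\psi_i$. Let $N_i$ count the plays in ball $i$ during these rounds. The divergence from instance $0$ to instance $i$ is at most $\Delta^2\,\mathbb E_0N_i/(8\sigma^2)$. Pinsker's inequality gives

$$\mathbb E_0N_i\le\min\{n/4,\ \sigma^2/\Delta^2\}\quad\Longrightarrow\quad\mathbb E_iN_i\le n/2.\tag{D.1}$$

We will always have $g\ge0$ and $g(v_i)\le\Delta/4$. The conclusion of (D.1) then forces regret at least $n\Delta/8$ on instance $i$.

**Part (i).** For $M\ge1$, take $n=M$, $g=0$ and $\Delta=c(\sigma^2/M)^{1/(d+2)}$. We can choose $k=\Omega(\Delta^{-d})$. Some $i$ has $\mathbb E_0N_i\le M/k$, which meets the hypothesis of (D.1). In the remaining rounds use $g_t=\frac\alpha2\|x-v_i\|^2$, so that regret against $v_i$ cannot decrease. Assumption 4 holds, and the regret is at least $M\Delta/8=\widetilde\Omega(R)$.

For the $\sqrt T$ term, use $g^\pm(x)=\frac\alpha2\|x\mp\delta e_1\|^2$ in all rounds, with $\delta^2=\sigma/\sqrt T$. If the regret under $g^+$ exceeds $\alpha T\delta^2$, we are done. Otherwise $\mathbb E_+\sum_t\langle X_t,e_1\rangle^2\le6T\delta^2$, and the divergence between the two instances is at most $12\alpha^2<1/8$. Under one of them, the learner then spends at least $3T/8$ rounds in expectation at distance at least $\delta$ from the minimizer. Its regret is $\Omega(T\delta^2)=\widetilde\Omega(\sqrt T)$.

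For control, take $\mathbf A=\mathbf B=\mathbf C=0$, $m=d_{\mathbf y}=1$, $d_{\mathbf u}=d$ and $R_\Pi=1/2$. Let the $\mathbf e_t$ be independent uniform signs. Use the clean and corrupted costs

$$(\tfrac12+\zeta_t)y^2+\tfrac\alpha2\|\mathbf u-yv\|^2\qquad\text{and}\qquad1+(\tfrac12+\zeta_t)y^2-\tfrac12\big(\Delta-\|\mathbf u-yv\|\big)_+,$$

where $v$ is the minimizer in the instance at hand. Assumptions 1–3 hold. Setting $X_t=\mathbf y_t\mathbf u_t$ turns any controller into a learner for the games above.

Those arguments do not use $X_t\in\mathcal W^+$, except to make the conditioning error negligible. That error remains negligible when $\|X_t\|\le T$. We may assume this bound, since replacing a larger play and all later plays by zero only reduces regret.

**Part (ii).** Let $g=0$. In instance $i$, subtract $\psi_i$ independently in each round with probability $q=M/(2T)$. More than $M$ rounds are corrupted with probability at most $e^{-M/6}$, which is negligible. Take $\Delta=c\sigma(T/M^2)^{1/(d+2)}\le\sigma$.

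Bounding relative entropy by the chi-square divergence, each play in ball $i$ contributes at most

$$2q^2\big(e^{\Delta^2/(4\sigma^2)}-1\big)\le q^2\Delta^2/\sigma^2.$$

Some $i$ has $\mathbb E_0N_i\le T/k\le T/4$, where $k=\Omega(\Delta^{-d})$. For this $i$ the total divergence is at most $1/8$, so $\mathbb E_iN_i\le T/2$. The regret is at least $qT\Delta/4$, which is the stated bound.

**Part (iii).** Take $n=T$, $g=\Delta\|x\|^2$ and $\Delta=c(\sigma^2/Q)^{1/(d+1)}$. Place $k=\Omega(\Delta^{-d})$ balls in the shell $1/4\le\|x\|\le1/2$. In instance $0$, each play in the shell has regret at least $\Delta/16$. So some $i$ satisfies

$$\mathbb E_0N_i=\mathcal O(Q\Delta^{d-1})\le\sigma^2/\Delta^2\le T/4.$$

By (D.1), the regret on instance $i$ is at least $T\Delta/8$.

**Part (iv).** Let $Q=\widetilde\Theta(\sqrt T)$ bound the regret on uncorrupted sequences. Take $n=T$ and $g=\frac\alpha2\|x\|^2$, and define $\Delta$ by

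$$\Delta^{1+d/\chi-d/2}=c\sigma^2/Q.$$

The shell $\sqrt\Delta\le\|x\|\le2\sqrt\Delta$ holds $k=\Omega(\Delta^{d/2-d/\chi})$ balls. In instance $0$, each play in it has regret at least $\alpha\Delta/2$. So some $i$ satisfies

$$\mathbb E_0N_i=\mathcal O\big(Q/(k\Delta)\big)\le\sigma^2/\Delta^2\le T/4.$$

The function $g-\psi_i$ is $\chi$-Hölder with constant one. By (D.1), the regret on instance $i$ is at least

$$T\Delta/8=\widetilde\Omega\big(T^{1-\chi/(2\chi+(2-\chi)d)}\big).\qquad\square$$
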